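# What Does Optimality Rule Out in Generalized Bandit Problems?

Claude

*Autonomous unpublished manuscript*

# 1 Introduction

The theorem of Gittins and Jones (1974) is usually presented as a method for solving bandit problems. It also says exactly what behavior the bandit model can explain. Suppose that a decision-maker is offered various menus drawn from a fixed set of arms, and that we observe the arm with which she begins. Her choices are the uniquely optimal ones for some specification of the arms if, and only if, they maximize a single ranking.

Sundaram (2003) studies two generalizations of the model in which the index theorem fails. When several arms are played in each period, he shows that it can be wrong to select those with the highest Gittins indices. When switching is costly, he gives a new proof of the result of Banks and Sundaram (1994) that no index is always optimal. On the positive side, Asawa and Teneketzis (1996) obtain a partial characterization of optimal strategies under switching costs. Pandelis and Teneketzis (1999) and Bergemann and Välimäki (2001) give conditions under which the Gittins rule survives multiple plays.

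These results do not say which of the model's behavioral implications remain. Sundaram (2003, Section 2.3) himself isolates a property weaker than the existence of an index. Since idle arms are frozen, the arm that replaces a discarded incumbent need not depend on what was observed from that incumbent. This property, or the transitivity of pairwise choices, or some other consistency across menus, might well outlive the index. We therefore ask: *exactly which choice rules are optimal in generalized bandit problems?* There are three results.

With multiple plays, every rule is optimal. Fix any $k\ge2$ and any discount factor, and assign to each menu an arbitrary set of $k$ of its members. There are independent finite-state arms for which the assigned set is the unique optimal choice from every menu (Theorem 3.1).

With switching costs, precisely two restrictions remain. First, all switches within a given menu lead to the same arm. Second, there is a ranking of the arms such that the best-ranked arm in a menu is never abandoned when it is the incumbent. Every rule with these two properties is uniquely optimal in some bandit problem (Theorem 4.1). Thus, one half of the index principle survives: a ranking can tell the decision-maker to stay, but it says nothing about when to leave or where to go.

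The third result concerns Sundaram's weaker property. Suppose that each arm pays an unknown constant, learned in one trial, and that all switches cost the same arbitrarily small amount. Even then, at every discount factor, the replacement for a discarded arm can be *any* function of the menu and of the reward seen on the discarded arm (Theorem 5.2).

Indeterminacy results of this kind are known for growth models (Boldrin and Montrucchio, 1986) and for voting (McGarvey, 1953; Saari, 1989). In a growth model, however, one may design a payoff on the entire state. Here each reward and each transition depends on a single arm, and the same arms must serve in every menu. Closer in subject are Sato and Shirakawa (2026), who study the behavior consistent with Weitzman's search model, and Chen and Urgun (2026), who give a behavioral foundation for bandit problems. Both work in settings with an index solution. We know of no earlier characterization for either setting studied here.

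Section 2 sets out the framework. Section 3 treats multiple plays, Section 4 general switching costs, and Section 5 equal switching costs. The longest construction is deferred to the Appendix.

# 2 Bandit Problems and Choice Rules

## 2.1 Description of the Framework

Let $I=\{1,\dots,N\}$ be a set of independent arms. Arm $i$ has a Borel state space, a bounded reward function $r_i$, a transition probability, and a fixed initial state. An arm earns its reward and changes state only when played. Rewards are discounted by $\delta\in(0,1)$.

A *menu* is a nonempty set $S\subseteq I$. It defines the bandit problem consisting of the arms in $S$, started from their initial states.

We express the Gittins index as a reward per period. If $x_{i0},x_{i1},\dots$ are the successive states of arm $i$, its initial index is
$$\nu_i=\max_{\tau\ge1}\frac{E\sum_{s<\tau}\delta^s r_i(x_{is})}{E\sum_{s<\tau}\delta^s}.\tag{2.1}$$
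The maximum is over stopping times, possibly infinite, and is attained (Gittins, 1979). The Gittins–Jones Theorem states that, with one play per period and no switching costs, a strategy is optimal if and only if it almost surely always plays an arm of maximal current index.

## 2.2 Choice Rules

Under *multiple plays*, exactly $k$ distinct arms are played in each period and their rewards are added. A *choice rule* assigns to each menu $S$ with $|S|>k$ a set $g(S)\subset S$ of size $k$.

Under *switching costs*, one arm is played in each period. Entering arm $i$ costs $c_i\ge0$ and leaving it costs $d_i\ge0$. A *choice rule* assigns an arm $g(S,j)\in S$ to each menu $S$ and each incumbent $j\in S\cup\{\varnothing\}$. Here $\varnothing$ means that no arm is yet in use, so that the first entry cost must be paid.

**Definition** *A choice rule is rationalizable at $\delta$ if there is one specification of the $N$ arms (including their switching costs, where relevant) under which the rule gives the unique optimal first action in every problem in its domain.*

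Uniqueness is needed to make the question nontrivial, since with zero rewards and costs all actions are optimal.

## 2.3 Small Perturbations

We use the following standard observation twice.

**Lemma 2.1** *Consider a discounted decision problem with finitely many states and actions, and reward $R_0+\epsilon R_1+\epsilon^2R_2$. Let $W_m(\sigma)$ be the worth of strategy $\sigma$ under $R_m$. Among strategies beginning with action $a$, the vector $(W_0,W_1,W_2)$ attains a lexicographic maximum $\Lambda(a)$. If $\Lambda(a)$ lexicographically exceeds $\Lambda(a')$ for all $a'\ne a$, then $a$ is the unique optimal first action for all small $\epsilon>0$.*

**Proof** For each $\epsilon$, a best strategy beginning with $a$ can be found among the finitely many that are stationary and Markovian thereafter. Their worths are polynomials in $\epsilon$, so one of them is best for all small $\epsilon$. Polynomials are ordered near $0^+$ by the lexicographic order of their coefficients, and both assertions follow. $\square$

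# 3 Multiple Plays

**Theorem 3.1** *Let $2\le k<N$ and $\delta\in(0,1)$. Every choice rule is rationalizable at $\delta$, by arms with finite state spaces.*

Fix a rule $g$. In our construction each arm needs a random amount of work, after which it pays a constant forever. The constants are designed so that finishing all of $S$ early is especially valuable when the one slow arm belongs to $g(S)$. It then pays to start on $g(S)$.

## 3.1 Construction of the Arms

For $z\in\{0,1\}^I$ and $|U|>k$, let $\varphi_U(z)=1$ if exactly one $i\in U$ has $z_i=1$ and that $i$ belongs to $g(U)$. Otherwise let $\varphi_U(z)=0$.

Given distributions $F_{i,0}$ and $F_{i,1}$ for each arm, let $m_r(T,z)$ denote the expected sum of the $r$ largest of independent draws $\theta_i\sim F_{i,z_i}$, $i\in T$.

**Lemma 3.2** *There are an integer $K$ and constants $\kappa(\cdot,\cdot,\cdot)$, with $\kappa(k,n,n)>0$ for $k<n\le N$, that have the following property. For all sufficiently small positive $w_{k+1},\dots,w_N$, there are distributions $F_{i,0},F_{i,1}$ on $\{0,\dots,K\}$ such that, for all $T$, $z$ and $0\le r\le|T|$,*
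$$m_r(T,z)=\kappa(r,|T|,0)+\sum_{U\subseteq T,\ |U|>k}\kappa(r,|T|,|U|)\,w_{|U|}\,\varphi_U(z).\tag{3.1}$$

**Proof** We use the familiar parity construction of signs that are independent on every proper subset. Define $\alpha_n>0$ by $2^{n-1}\alpha_n^n=w_n$. Take a menu $U$ with $|U|>k$, an arm $j\in g(U)$, and signs $(s_i)_{i\in U}$ with product $(-1)^{|U|-k}$. Form an array $a(i,\zeta)$, $i\in I$, $\zeta\in\{0,1\}$, by setting
$$a(j,1)=s_j\alpha_{|U|},\qquad a(i,0)=s_i\alpha_{|U|}\quad(i\in U\setminus\{j\}),$$
with all other entries zero. List the arrays from all such choices as $a^0,\dots,a^{B-1}$. A product of the signs over a nonempty proper subset of $U$ sums to zero over the admissible sign vectors. Hence, for every menu $U$,
$$\sum_b\prod_{i\in U}a^b(i,z_i)=\begin{cases}(-1)^{|U|-k}w_{|U|}\varphi_U(z),&|U|>k,\\0,&|U|\le k.\end{cases}\tag{3.2}$$

Let $K=B^{N+1}$. For $0\le v<K$, let $b(v)$ be the sum of the base-$B$ digits of $v$, modulo $B$. Prouhet's theorem (see Wright, 1959) states that, for any polynomial $P$ of degree at most $N$, the sum $\sum_{v:\,b(v)=b}P(v)$ does not depend on $b$. Define $F_{i,\zeta}$ by
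$$\Pr(\theta_i>v)=\frac{K-v}{K+1}+a^{b(v)}(i,\zeta),\qquad 0\le v<K.$$
This is a distribution whenever every $\alpha_n\le1/(2K+2)$.

The sum of the $r$ largest draws is $\sum_v\min\{r,\#\{i\in T:\theta_i>v\}\}$. The expectation of the $v$-th term is a symmetric function of the probabilities $\Pr(\theta_i>v)$, affine in each. It therefore equals
$$\sum_{U\subseteq T}P_{r,|T|,|U|}(v)\prod_{i\in U}a^{b(v)}(i,z_i),$$
where the $P$'s are polynomials of degree at most $N$ that do not depend on the weights. Summing over $v$, and applying Prouhet's theorem and (3.2), gives (3.1).

Finally, $P_{k,n,n}$ is the $n$-th forward difference at $0$ of $\min\{k,\cdot\}$. The second forward difference of that function is $-1$ at $k-1$ and zero elsewhere, so $P_{k,n,n}=(-1)^{n-k}\binom{n-2}{k-1}$. Thus $\kappa(k,n,n)=\frac KB\binom{n-2}{k-1}>0$. $\square$

Let $M$ be a positive integer and $\epsilon>0$. Arm $i$ passes through three phases.

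1. It begins *active*, and pays $1$ per play. Each play ends this phase with probability $1/2$. Let $G_i+1$ be the number of plays the phase lasts, and put $z_i=1\{G_i>0\}$.
2. It is then *waiting*, and displays a label $\lambda_i$ drawn uniformly from $\{1,\dots,M\}$. This phase lasts one play and pays $\epsilon\lambda_i$.
3. It is then *finished*. It displays $\theta_i\sim F_{i,z_i}$ and pays $\epsilon^2\theta_i$ at every further play.

This is a finite Markov chain, provided the state records whether the first play ended the active phase.

## 3.2 Optimality of the Prescribed Rule

Fix a menu $S$ of size $n>k$, and define $W_0,W_1,W_2$ as in Lemma 2.1. Call a strategy *myopic* if it always gives priority to active arms, then to waiting arms in decreasing order of $\lambda$, then to finished arms in decreasing order of $\theta$. Every first action begins some myopic strategy.

Let $T_t$ be the set of finished arms at the start of period $t=0,1,\dots$, and let $\tau$ be the first $t$ with $T_t=S$. We prove the theorem in three claims.

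**Claim 3.3** *All myopic strategies give the same $(W_0,W_1)$ and the same distribution of $(|T_t|)_{t\ge0}$. For each first action $C$, the maximum $\Lambda(C)$ is attained by a myopic strategy.*

**Proof** Couple all strategies by letting the $p$-th play of an active arm use the $p$-th toss of one fair coin, and giving the $q$-th arm to start waiting the $q$-th of one sequence of labels. Simultaneous plays are ordered by arm number. Let $H(p)$ count the phase-ending tosses among the first $p$.

If $p$ active plays precede a period, at most $p+\min\{k,n-H(p)\}$ have been made by its end. This bound is nondecreasing in $p$. By induction, priority to active arms maximizes the cumulative number of active plays at every date, and the first violation of that priority leaves the number strictly smaller. Since $W_0$ is a positively weighted sum of the expected cumulative numbers, it is maximized exactly by the strategies that almost surely respect this priority.

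All such strategies have the same spare capacity in each period, and the same arrivals of waiting arms. Fix $v\ge1$. In any period, the cumulative number of waiting arms served with label at least $v$ can rise by at most the spare capacity, and cannot exceed the number that have arrived. By the same induction, serving the highest labels first maximizes this number for every $v$ and every date, and a first violation is strictly worse for some $v$. Summing over $v$ identifies the maximizers of $W_1$. The case $v=1$ gives the assertion about $|T_t|$.

Playing a finished arm changes no state, so any capacity left is best spent on the largest $\theta$'s. $\square$

Take the weights increasing, and put $w_k=0$.

**Claim 3.4** *There are constants $A_n$ and $A$, independent of $M$ and the weights, such that every myopic strategy satisfies*
$$\Big|W_2-A_n-\frac{\kappa(k,n,n)w_n}{1-\delta}E[\delta^\tau\varphi_S(z)]\Big|\le A\Big(w_{n-1}+\frac1M\Big).$$

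**Proof** In period $t$ the strategy plays the best $r_t=(k-n+|T_t|)^+$ arms in $T_t$. No $\theta_i$ is seen until fewer than $k$ arms are active, and from then on all active arms are played. If the labels are distinct, there is no discretion among waiting arms either. On that event, therefore, the sequence $(T_t)$ is determined by $(G_i,\lambda_i)_{i\in S}$.

Conditional on these variables, the $\theta_i$ are independent with distributions $F_{i,z_i}$. The labels fail to be distinct with probability at most $N^2/M$. So $W_2$ differs from $E\sum_t\delta^tm_{r_t}(T_t,z)$ by at most $kKN^2/((1-\delta)M)$.

Now substitute (3.1). By Claim 3.3, its first term contributes a constant $A_n$. The terms with $U\ne S$ are bounded by a constant times $w_{n-1}$. The term $U=S$ is present exactly when $t\ge\tau$, and then $r_t=k$. $\square$

**Claim 3.5** *Let $\sigma^*$ be a myopic strategy that begins with $g(S)$ and never interrupts an active phase it has started. Its value of $E[\delta^\tau\varphi_S(z)]$ exceeds that of any myopic strategy with a different first action by at least $2^{-3n}\delta^{2n+2}(1-\delta)$.*

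**Proof** When $\varphi_S(z)=1$, some $j\in g(S)$ needs $G_j+2$ plays to finish, and every other arm in $S$ needs two. So under any strategy
$$\tau\ge\max\{G_j+2,\ \lceil(2n+G_j)/k\rceil\}.\tag{3.3}$$

We show that $\sigma^*$ attains this bound. Let $s\ge1$ be the first period that starts with fewer than $k$ unfinished arms. No arm $i\neq j$ is active at $s$. For otherwise $i$ was not played at $s-1$, so all $k$ plays at $s-1$ went to active arms, all of which are still unfinished at $s$.

If $j$ is active at $s$, it finishes last and is played without interruption from period $0$, so $\tau=G_j+2$. If not, all work is complete by the end of period $s$, and no capacity is wasted before $s$, so $\tau=\lceil(2n+G_j)/k\rceil$.

Any other first action omits some $j\in g(S)$. With probability $2^{-3n}$, we have $G_j=2n$ and all other $G_i$ zero. Since $k\ge2$, the bound (3.3) is then $2n+2$, whereas omitting $j$ gives $\tau\ge2n+3$. $\square$

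To finish, choose $w_N,w_{N-1},\dots,w_{k+1}$ successively small, and then $M$ large, so that
$$\kappa(k,n,n)\,w_n2^{-3n}\delta^{2n+2}>2A(w_{n-1}+1/M)\qquad(k<n\le N).$$
Then $\Lambda(g(S))$ is the strict lexicographic maximum in every menu. Lemma 2.1 completes the proof of Theorem 3.1. $\square$

**Remark** The conclusion consists of finitely many strict inequalities, so it survives small changes in the rewards. Perturbing the active rewards puts the initial Gittins indices in any order we like. In particular, it can be uniquely optimal to begin with the $k$ *lowest* indices in every menu.

**Remark** The theorem also applies to Markovian strategies. Given finite sets $X_1,\dots,X_n$, regard each pair $(i,x_i)$ as a separate arm, apply the theorem, and give arm $i$ the disjoint union of the resulting state spaces. Any map from $X_1\times\dots\times X_n$ to sets of $k$ arms is then the unique optimal action on those states.

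# 4 Switching Costs

**Theorem 4.1** *A choice rule $g$ with switching costs is rationalizable at some $\delta$ if, and only if,*

*(a) $g(S,j)\in\{j,\ g(S,\varnothing)\}$ for every menu $S$ and every $j\in S$; and*

*(b) there is a linear order on $I$ such that $g(S,j)=j$ whenever $j$ is the greatest element of $S$.*

*When (a) and (b) hold, $g$ is rationalizable at every $\delta$ sufficiently close to $1$, by finite-state arms with $c_i>0=d_i$.*

**Remark** The function $g(\cdot,\varnothing)$ is unrestricted. Condition (b) can be checked directly from the data: it holds if and only if each menu $S$ contains an arm that is never abandoned in a submenu of $S$. To obtain the order, remove such arms from $I$ one at a time.

## 4.1 Necessity

Following Sundaram (2003, Section 6.2), replace $(r_i,c_i,d_i)$ by $(r_i+(1-\delta)d_i,\ c_i+d_i,\ 0)$. This changes the worth of all strategies by the same constant, so we may assume $d_i=0$.

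Let $Q_i(S)$ be the value of beginning with $i$ when there is no incumbent. Making $j$ the incumbent adds $c_j$ to $Q_j(S)$ and leaves the other values unchanged. This gives (a).

For (b), order the arms by $\nu_i$, breaking ties arbitrarily, and apply the next lemma. It is a version of the partial optimality results of Asawa and Teneketzis (1996), and we include the usual interchange proof for completeness.

**Lemma 4.2** *If the incumbent $j$ has maximal Gittins index in $S$, it is optimal to play $j$ first.*

**Proof** Subtract $\nu_j$ from all rewards, so that $\nu_i\le\nu_j=0$. Suppose $1\ge\beta_0\ge\beta_1\ge\dots\ge0$, where $\beta_s$ is determined by $x_{i0},\dots,x_{is}$ and the state sequences of the other arms. Conditional on those sequences, such weights are a mixture of stopping rules for arm $i$. So (2.1) gives
$$E\sum_s\beta_s\delta^sr_i(x_{is})\le0.\tag{4.1}$$

Let $\tau$ attain (2.1) for arm $j$. Given any strategy $\sigma$, let $\sigma'$ play $j$ for $\tau$ periods and then imitate $\sigma$, omitting its first $\tau$ plays of $j$, whose outcomes are now known. These plays earn zero in expectation under $\sigma'$, and at most zero under $\sigma$ by (4.1). Later plays of $j$ keep their dates.

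Suppose $\sigma$ plays arm $i\ne j$ for the $(s+1)$-th time at date $t_s$, after $n_s$ plays of $j$. Then $\sigma'$ delays this play by $(\tau-n_s)^+$ periods. Applying (4.1) with $\beta_s=\delta^{t_s-s}(1-\delta^{(\tau-n_s)^+})$ shows that these delays do not lower expected rewards.

Finally, each spell of $\sigma'$ after the first begins with a play that, under $\sigma$, lies in a spell entered at the same cost and at no later date. Distinct spells correspond to distinct spells. So $\sigma'$ pays no more in switching costs than $\sigma$. $\square$

## 4.2 Sufficiency

The construction adds arms in the order given by (b). Each new arm offers a large prize, followed by a stream of small bonuses, and is too expensive to enter twice. How long to collect the bonuses depends on the total of the prizes waiting on the other arms. It may therefore pay to learn something about one of those prizes before entering the new arm.

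The expected total identifies the menu. This allows us to design the bonuses so that the value of the information can be set separately for each menu and each of its other arms. A fixed point argument then gives the precise values required. The details are in Appendix A.

The construction uses unequal costs and a patient decision-maker. We do not determine which patterns of staying and leaving are possible when costs must be equal or $\delta$ is fixed. The next section shows that neither feature is needed for the destination of a switch to be arbitrary.

# 5 Equal Switching Costs in the Classical Framework

Call an arm *simple* if it pays the same unknown amount $\theta$ at every play, where $\theta$ has a prior with finite support and is learned at the first play. The index of an untried simple arm is the unique solution $\nu$ of
$$E(\theta-\nu)^+=(1-\delta)E(\nu-\theta)^+.\tag{5.1}$$
Throughout this section, $c_i=c$ and $d_i=0$ for every arm. By Lemma 2.1, the optimal first action for small $c$ is found by minimizing the expected discounted number of switches among Gittins index strategies.

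## 5.1 A Cycle

**Example 5.1** Let three simple arms have priors uniform on
$$\{2,4,9,25\},\qquad\{1,6,8,25\},\qquad\{3,5,7,25\}.$$
By (5.1) they have a common index, between $10$ and $25$. Given two of them, an index strategy tries one, tries the other unless it has seen $25$, and settles on the better. The order matters only when neither pays $25$. In that case an additional switch is needed if the arm tried first proves better.

Without the face $25$, these are the well-known intransitive dice: arm 1 beats arm 2, arm 2 beats arm 3, and arm 3 beats arm 1, each with probability $5/9$. So for every $\delta$ and all small $c>0$, a decision-maker with no incumbent must begin with arm 2 from $\{1,2\}$, arm 3 from $\{2,3\}$, and arm 1 from $\{1,3\}$.

## 5.2 The Choice of a Replacement

Now add an arm $0$, which is the incumbent and has just revealed its reward.

**Theorem 5.2** *Fix $\delta\in(0,1)$ and an integer $H\ge1$. For each $h\in\{1,\dots,H\}$ and each menu $S$, let $f(h,S)\in S$ be arbitrary. There are simple arms $1,\dots,N$, numbers $v_1,\dots,v_H$, and $\bar c>0$ such that the following holds for all $c\in(0,\bar c)$, all $h$ and all $S$. If the incumbent pays $v_h$, and the other available arms are the untried arms in $S$, the unique optimal action is to switch to $f(h,S)$.*

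We need the fact that plurality counts on different subsets can be prescribed independently. It is known from Falmagne (1978) and Saari (1989), and we give the short proof. The passage from rankings to dice follows the idea of McGarvey (1953) and Moon and Moser (1967).

**Lemma 5.3** *Let $a(i,T)$, $i\in T\subseteq I$, be integers with $\sum_{i\in T}a(i,T)=0$ for every menu $T$. For every sufficiently large multiple $B$ of $N!$, there is a list of $B$ rankings of $I$ of which exactly $B/|T|+a(i,T)$ put $i$ first within $T$, for all $i$ and $T$.*

**Proof** Start with $B/N!$ copies of every ranking. For distinct $i,j\in T$, take a ranking that lists $I\setminus T$ first, then $j$, then $i$, and interchange $i$ and $j$. This transfers one first place within $T$ from $j$ to $i$, and affects only subsets of $T$. Correct the counts in this way, working from the largest sets to the smallest. The number of interchanges required does not depend on $B$. $\square$

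**Proof of Theorem 5.2** Put $a_0=0$ and $a_h(i,T)=1-|T|\,1\{i=f(h,T)\}$. Apply Lemma 5.3, with a common $B$, to each of $a_1-a_0,\dots,a_H-a_{H-1}$, and concatenate the lists. Among the first $hB$ rankings, the number putting $i$ first within $T$ is
$$p_h(i,T)=hB/|T|+a_h(i,T).$$

Give arm $i$ *faces* $e_{ib}\in(0,1)$, $b=1,\dots,HB$. Every face numbered $b$ exceeds every face numbered $b+1$, and the faces numbered $b$ are strictly ordered according to the $b$-th ranking. Choose $v_h>0$ below the faces with $b\le hB$ and above the rest.

For small $\eta>0$, let $\theta_i$ equal each of its faces with probability $\eta/2$, and zero with probability $(1-HB\eta)/2$. With the remaining probability $1/2$, let it equal the *jackpot*
$$2+(1-\delta)\Big(2-\eta\sum_be_{ib}\Big)>2.$$
By (5.1), every untried arm has index $2$.

Fix $h$ and $S$, with $n=|S|\ge2$. An index strategy tries new arms until it finds a jackpot, and then stays. If there is none, it settles on the best arm after trying them all. The expected discounted number of switches in periods $0,\dots,n-1$ does not depend on the order. One more switch is needed, in period $n$, exactly when there is no jackpot and the last arm tried is not the best.

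Condition on there being no jackpot. The draws remain independent, and each face has probability $\eta$. Call a face *live* if it exceeds $v_h$. Under every strategy, the last arm shows a live face with probability $hB\eta$. So the objective is to minimize the probability $\pi$ that the last arm shows a live face and is beaten by an earlier one.

Outcomes with three or more nonzero draws have probability $O(\eta^3)$, uniformly over strategies. Let $i_1,\dots,i_n$ be the order followed while only zeros are seen, and let $S_s=\{i_s,\dots,i_n\}$. In every remaining outcome that contributes to $\pi$, some $i_s$ with $s<n$ shows a live face $b$, the last arm $j$ shows a lower live face, and all others show zero. Each such outcome has probability $\eta^2+O(\eta^3)$.

Having seen $(s,b)$, the decision-maker may leave any $j\in S_s\setminus\{i_s\}$ for last. The number of live faces of $j$ below $e_{i_sb}$ is $hB-b$, plus one if ranking $b$ puts $i_s$ above $j$. She can avoid the additional face unless $i_s$ is first within $S_s$. Hence the least value of $\pi$ compatible with the order $i_1,\dots,i_n$ is
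$$\eta^2\Big[(n-1)\binom{hB}{2}+\sum_{s<n}p_h(i_s,S_s)\Big]+O(\eta^3).$$
The bracket equals a constant minus $\sum_{s<n}(n-s+1)\,1\{i_s=f(h,S_s)\}$. It is uniquely minimized by taking $i_s=f(h,S_s)$ at every step.

There are finitely many pairs $(h,S)$, so one small $\eta$ forces $i_1=f(h,S)$ in all of them. Lemma 2.1 now supplies $\bar c$. $\square$

# A Proof of Sufficiency in Theorem 4.1

We define a family of arms, estimate their values in two lemmata, and then select the parameters. Number the arms so that $g(S,\max S)=\max S$, and put
$$\omega=N^2,\qquad K=2^N(4\omega+4),\qquad\psi(i)=i^2+i,\qquad\ell_i=(K+1)(N+1-i).$$
Integers $M_1,\dots,M_N$ will be chosen in this order, subject to
$$M_b>\sum_{i<b}M_i+2\omega+2,\qquad M_b\ge\psi(b)+b\ell_1.\tag{A.1}$$
Let $L_i=\ell_iM_i$. For $i<b$ we have $K+\ell_b\le\ell_i-1$, and so
$$L_i-\psi(i)\ge(K+\ell_b)(M_i+i).\tag{A.2}$$

*The bonuses.* Fix $b$. For nonempty $T\subseteq\{1,\dots,b-1\}$, let $y_T=\sum_{i\in T}M_i$. Call the integers within $\omega$ of $y_T$ its *window*. By (A.1), the windows are disjoint and lie above $2$.

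Let $\Phi_b^0$ be the function on the nonnegative integers that vanishes for large $y$, and whose centered second difference is $4$ at each $y_T$, $2$ elsewhere in the windows, and $0$ outside them. Given parameters $u_{j,T}\in[-\frac14,\frac14]$, $j\in T$, obtain $\Phi_b$ from $\Phi_b^0$ by adding $u_{j,T}$ at the two points $y_T\pm j$.

This changes second differences by at most $1$, and only inside the windows. So $\Phi_b$ is convex, its second differences in the windows are at least $1$, and $0\le\Phi_b(y)-\Phi_b(y+1)\le K$. Moreover, for some constant $\alpha_T$,
$$\Phi_b(y_T+e)=\Phi_b(y_T)+\alpha_Te+e^2+|e|+\hat u(e),\qquad|e|\le\omega,\tag{A.3}$$
where $\hat u(\pm j)=u_{j,T}$ for $j\in T$, and $\hat u=0$ otherwise.

For $m=0,\dots,KM_b$, define
$$R_b(m)=\min_{y\in\{0,1,\dots\}}\{M_b\Phi_b(y)+my\}.$$
Then $R_b(0)=0$, and $R_b$ is nondecreasing in $m$, continuous in $u$, and bounded by $\bar R_b=M_b\Phi_b^0(0)$. By definition,
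$$R_b(m)-my\le M_b\Phi_b(y).\tag{A.4}$$
If $y$ lies in a window, equality holds for some $m$. Indeed, by convexity it holds for any integer $m$ between $M_b[\Phi_b(y)-\Phi_b(y+1)]$ and $M_b[\Phi_b(y-1)-\Phi_b(y)]$, and this subinterval of $[0,KM_b]$ has length at least $1$.

*The arms.* Arm $b$ pays nothing in its first $L_b$ plays. After $\psi(b)$ of these plays, it reveals a signal $\xi_b$, equal to $b$ or $-b$ with equal probability. Play number $L_b+1$ pays the *prize* $J_b=M_b+\xi_b\ge1$. The $m$-th of the next $KM_b$ plays pays $1-\delta$ times the *bonus* $R_b(m)-R_b(m-1)$. All later plays pay zero.

The entry cost is $c_b=(1-\delta)\gamma_b$, where
$$\gamma_b=2+\bar R_b+Z_b(L_b+KM_b),\qquad Z_b=\sum_{i<b}(M_i+i).$$
Neither $\gamma_b$ nor the transitions depend on $u$ or $\delta$.

Consider a menu $S$ with no incumbent. Define the *loss* in a period as the sum of the prizes still uncollected at its end, plus $\gamma_i$ if arm $i$ is entered, minus any bonus. Let $C_j^\delta(S)$ be the least expected discounted loss among strategies beginning with $j$. Since $\delta^t=1-(1-\delta)\sum_{s<t}\delta^s$,
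$$Q_j(S)=\sum_{i\in S}M_i-(1-\delta)C_j^\delta(S).\tag{A.5}$$
Let $C_j(S)$ be the infimum of the expected undiscounted loss over the same strategies. It is finite.

**Lemma A.1** *$C_j(S)$ is continuous in the parameters $u$, and $C_j^\delta(S)\to C_j(S)$ as $\delta\to1$.*

**Proof** The parameters affect the undiscounted loss only through the total bonus from each arm $i$, which is one of the finitely many numbers $R_i(m)$. This gives continuity.

For a fixed strategy, the discounted loss converges to the undiscounted loss, by monotone convergence for the nonnegative terms and dominated convergence for the bonuses. So $\limsup C_j^\delta(S)\le C_j(S)$. Conversely, $C_j^\delta(S)$ is always attained within one finite set of strategies, those that are stationary and Markovian after the first period. So $\liminf C_j^\delta(S)\ge C_j(S)$. $\square$

**Lemma A.2** *There is a constant $A_b$, depending only on $N$ and $M_1,\dots,M_{b-1}$, such that for all values of the parameters $u$, all $j\in T\subseteq\{1,\dots,b-1\}$, and $S=T\cup\{b\}$,*
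$$|C_j(S)-C_b(S)+M_bu_{j,T}|\le2A_b.$$

**Proof** Put $\Psi(y)=\Phi_b(y)-\ell_by$ and $\Gamma=M_bL_b+\gamma_b-M_b\Psi(y_T)$. We show that $C_b(S)$ is within $A_b$ of $\Gamma$, and that $C_j(S)$ is within $A_b$ of $\Gamma-M_bu_{j,T}$.

*Lower bounds.* Take a strategy with finite expected loss. It collects every prize almost surely, and the date $\tau$ at which it first enters $b$ has finite mean. Let $Z$ be the sum of the prizes in $T$ uncollected at $\tau$, and let $Y$ be its conditional expectation given the history at $\tau$. Note that $Y$ is a nonnegative integer. Let $m$ be the number of bonus plays in the first spell on $b$. The total loss is almost surely at least
$$\big[J_b(\tau+L_b)+\gamma_b+Z(L_b+m)-R_b(m)\big]-\sum_{i<b}\bar R_i.\tag{A.6}$$
If $b$ is entered only once, this holds because the prizes in $Z$ wait throughout that spell. If $b$ is entered again, it holds because the second entry costs $\gamma_b\ge\bar R_b+Z(L_b+m)$.

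The signal $\xi_b$ is independent of $\tau$ and of the other signals, and $m$ is determined by $\xi_b$ and the history at $\tau$. In taking expectations, we may therefore replace $J_b$ by $M_b$ and $Z$ by $Y$. By (A.4), the expected loss is at least
$$M_bL_b+\gamma_b-M_bE[\Psi(Y)-\tau]-\sum_{i<b}\bar R_i.$$
If the strategy begins with $b$, then $\tau=0$ and $Y=y_T$, which gives the first lower bound. For the second, we must show that a strategy beginning with $j$ satisfies
$$E[\Psi(Y)-\tau]\le\Psi(y_T)+u_{j,T}.\tag{A.7}$$

Let $D\subseteq T$ be the set of arms whose signals are known at $\tau$, let $F\subseteq D$ be the set whose prizes have been collected, and let $e=\sum_{i\in D}\xi_i$. Then $|e|\le\omega$ and $Y=y_T+e-\sum_{i\in F}J_i$. Counting plays,
$$\tau\ge\sum_{i\in D}\psi(i)+\sum_{i\in F}(L_i-\psi(i))+1\{j\notin D\}.$$
Since $\Psi$ has Lipschitz constant $K+\ell_b$, inequality (A.2) yields
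$$\Psi(Y)-\tau\le\Psi(y_T+e)-\sum_{i\in D}\psi(i)-1\{j\notin D\}.$$

Now consider the signals in the order in which they are revealed. Their running sum is a martingale with fewer than $N$ steps. Revealing $\xi_i$ when the running sum is $x$ raises the conditional expectation of $x^2+|x|$ by $i^2+(i-|x|)^+$. This is at most $\psi(i)$. At the second revelation it is at most $\psi(i)-1$, since then $|x|\ge1$. By (A.3), therefore,
$$E[\Psi(Y)-\tau]\le\Psi(y_T)+E\big[\hat u(e)-1\{|D|\ge2\}-1\{j\notin D\}\big].$$
The last bracket equals $u_{j,T}$ when $D=\{j\}$, and is at most $-3/4$ otherwise. This proves (A.7).

*Upper bounds.* Either enter $b$ immediately, or first play $j$ exactly $\psi(j)$ times and then enter $b$. By (A.3), $E[\Psi(Y)-\tau]$ equals $\Psi(y_T)$ in the first case and $\Psi(y_T)+u_{j,T}$ in the second. In both cases $Y$ lies in a window.

Collect the prize of $b$, and make a number $m$ of bonus plays that gives equality in (A.4) at $y=Y$. Then collect the remaining prizes one arm at a time, and stay on the last arm. The loss exceeds the bracket in (A.6) by at most
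$$Z_b\Big(\psi(N)+1+\sum_{i<b}(L_i+1)\Big)+2\sum_{i<b}\gamma_i.$$
Let $A_b$ be this number. It depends only on $N$ and $M_1,\dots,M_{b-1}$, and is at least $\sum_{i<b}\bar R_i$. $\square$

It remains to select the parameters. For $i\in S$, define
$$a_i(S)=\begin{cases}0,&i=g(S,\varnothing),\\1,&i\ne g(S,\varnothing)\text{ and }g(S,i)=i,\\\gamma_i+1,&\text{otherwise.}\end{cases}$$
Choose $M_1$ to satisfy (A.1), and suppose that arms $1,\dots,b-1$ have been fixed. If $b=\max S$, condition (b) gives $a_b(S)\in\{0,1\}$. Hence $|a_j(S)-a_b(S)|\le1+\max_{i<b}\gamma_i$, a bound that does not involve $M_b$. Choose $M_b$ to satisfy (A.1) and
$$M_b\ge4\Big(2A_b+1+\max_{i<b}\gamma_i\Big).$$

Consider the following map on the parameters of arm $b$, where $S=T\cup\{b\}$:
$$u_{j,T}\ \longmapsto\ u_{j,T}+\frac{C_j(S)-C_b(S)-a_j(S)+a_b(S)}{M_b}.$$
It is continuous by Lemma A.1. By Lemma A.2, it sends the cube with sides $[-\frac14,\frac14]$ into itself. Brouwer's theorem gives a fixed point, which we adopt for arm $b$. Arms added later do not affect the menus with greatest element $b$.

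When all $N$ arms have been fixed, we have
$$C_i(S)-C_{g(S,\varnothing)}(S)=a_i(S)\qquad\text{for all }i\in S\subseteq I.$$
For $i\ne g(S,\varnothing)$ this difference is positive. It is strictly below $\gamma_i$ if $g(S,i)=i$, and strictly above $\gamma_i$ otherwise. By Lemma A.1, these finitely many strict inequalities also hold for $C^\delta$ when $\delta$ is close to $1$.

By (A.5), $g(S,\varnothing)$ is then the unique maximizer of $Q_i(S)$. It is chosen when there is no incumbent, and retained when it is itself the incumbent. Any other incumbent $i$ is retained if $Q_i(S)+(1-\delta)\gamma_i$ exceeds this maximum, which happens exactly when $g(S,i)=i$. Otherwise the unique optimal action is to switch to $g(S,\varnothing)$. By condition (a), these actions agree with $g$ in every case. $\square$
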